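\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{theorem-non}{Theorem}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{Conditioning of subsampled Hessians: a short proof via sequential sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
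\maketitle

\begin{abstract}
A discretized inverse problem with fewer measurements than unknowns has a singular Hessian at the ground truth. Jin, Li, Nair and Stechmann showed that if this Hessian has rank $r$, then its restriction to a sufficiently small random set of unknowns is well-conditioned with probability at least $1-1/r$. Their proof rests on a decoupling theorem and on moment bounds that come from the noncommutative Khintchine inequality.

We give a short, self-contained proof of the same theorem, with the same constants. The off-diagonal part of the sampled Hessian is a triangular matrix plus its transpose. When the indices are drawn one at a time, each column of this triangular matrix is a random column of a matrix that is already known. One elementary estimate, used twice, then gives the result. No decoupling is needed, and the only probabilistic inequality we invoke is Markov's.
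\end{abstract}

\section{Introduction}

Consider an inverse problem in which a PDE coefficient, discretized as $\pmb{\sigma}\in\R^N$, is fitted to finitely many noise-free measurements by least squares:
\[
\min_{\pmb{\sigma}\in\R^N}\ \frac12\sum_{j}\bigl(\mathcal{M}_j(\pmb{\sigma})-\mathcal{M}_j(\pmb{\sigma}_*)\bigr)^2 .
\]
Here $\mathcal{M}_j$ is the $j$-th measurement of the PDE solution and $\pmb{\sigma}_*$ is the ground truth. The residuals vanish at $\pmb{\sigma}_*$, so the Hessian there is the Gram matrix $\bH=\pmb{\Phi}\pmb{\Phi}^\top$, where $\pmb{\Phi}_{i,j}=\partial_i\mathcal{M}_j(\pmb{\sigma}_*)$. Its rank $r$ is at most the number of measurements.

If only $m$ coordinates of $\pmb{\sigma}$ are treated as unknown, the Hessian becomes an $m\times m$ principal submatrix $\bH_s$ of $\bH$. When $\bH_s$ is positive definite, the reconstruction of these coordinates is locally unique. The main theorem of Jin, Li, Nair and Stechmann \cite{JLNS} bounds the condition number of $\bH_s$ for a random choice of the coordinates.

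\subsection{Motivation and objective of this work}

The difficulty in analyzing $\bH_s$ is that the same random indices select both its rows and its columns. The standard remedy is decoupling, which compares the problem with one in which the two selections are independent. The proof in \cite{JLNS} follows this route. It imports three results from Tropp \cite{T08}: a decoupling theorem, a moment bound for random column submatrices, and a conversion of moment bounds into tail bounds. The second of these depends in turn on the noncommutative Khintchine inequality. We ask:
\begin{center}
\emph{Can the theorem be proved directly on the given sample, by elementary means?}
\end{center}

\subsection{Key strategy and main results}

It can. Informally, the statement is the following.

\begin{theorem-non}[informal version of Theorem~\ref{thm:main}]
Suppose that $m$ lies below an explicit threshold determined by the spectrum, the diagonal and the coherence of $\bH$. Then, with probability at least $1-1/r$, the condition number of $\bH_s$ is bounded by the ratio of the extreme diagonal entries of $\bH$, up to an explicit distortion.
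\end{theorem-non}

The proof is built on three observations.
\begin{enumerate}
\item The off-diagonal part of $\bH_s$ equals $\bU+\bU^\top$, with $\bU$ strictly upper triangular. Column $k$ of $\bU$ involves only rows selected \emph{before} the $k$-th draw. The order of the draws can therefore take the place of independence.
\item Appending a column is a rank-one update of a Gram matrix. Its effect on the trace of the exponential is controlled by a scalar differential inequality.
\item Only an upper bound on $\|\bU\|_2$ is needed. It is thus enough that each draw takes any given value with conditional probability not much above $1/N$, and sampling without replacement requires no separate argument.
\end{enumerate}

\subsection{Literature review}

{\bf\emph{Random principal submatrices.}}
The decoupling approach goes back to Bourgain and Tzafriri \cite{BT87}. It was developed by Rudelson and Vershynin \cite{RV07} and by Tropp \cite{T08}, whose theorem for Gram matrices with unit diagonal is the direct precursor of the one in \cite{JLNS}. From these works we keep the idea of using a one-sided sampling estimate twice.

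The closest earlier simplification is due to Chr\'etien and Darses \cite{CD12}. They pass to Bernoulli sampling, prove a tail decoupling inequality using Rademacher chaos, and apply the matrix Chernoff inequality three times. Ruetz and Schnass \cite{RS21} extend this scheme to non-uniform sampling, and Schnass \cite{S26} treats a dependent sampling model by decoupling followed by the matrix Freedman inequality. These bounds use finer information on column norms than we need, but they carry a prefactor proportional to $N$, which is absent from Theorem~\ref{thm:main}. The general bound for random kernel matrices in \cite{KRM25} also begins with decoupling. The proof below needs neither decoupling nor a change of sampling model, and it quotes no matrix concentration theorem.

{\bf\emph{Matrix concentration.}}
Lemma~\ref{lem:seq} is a matrix Chernoff bound of a known type, and we claim no novelty for its method. Iterating a trace-exponential estimate is the idea of Ahlswede and Winter \cite{AW02}, which Oliveira \cite{O10} used to give an elementary proof of Rudelson's inequality. Versions for adapted sequences are due to Oliveira \cite{O09} and Tropp \cite{T11}. Subtracting the identity from the exponential to remove the ambient dimension is also a known device; see \cite{HKZ11} and \cite[Chapter~7]{T15}. Inequality \eqref{eq:rankone} below follows from the rank-one case of the Golden--Thompson inequality, but we prove it directly.

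{\bf\emph{Sequential exposure.}}
Ordering a sum over pairs by the later index is a classical way to treat scalar quadratic forms and $U$-statistics as martingales; see, for example, \cite{H84}. Our contribution is to apply this ordering to the columns of $\bU$, that is, to the positive semidefinite matrix $\bU\bU^\top$, as a substitute for decoupling. We are not aware of an earlier proof of this conditioning bound along these lines.

\subsection*{Organization of the paper}
Section~\ref{sec:main} states the theorem and derives it from two lemmas, which are proved in Section~\ref{sec:proofs}. Appendix~\ref{app:distinct} explains why the sampled indices must be distinct.

\section{Main results}\label{sec:main}

\subsection{Problem formulation}

Let $\bH\in\R^{N\times N}$ be symmetric positive semidefinite, of rank $r$, with positive diagonal entries. This is the matrix denoted by $\bH^N$ in \cite{JLNS}. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_1,\dots,e_N$ for the standard basis of $\R^N$.

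Draw $\omega_1,\dots,\omega_m$ uniformly from $\{1,\dots,N\}$ without replacement. Let $\bS\in\R^{m\times N}$ have rows $e_{\omega_1}^\top,\dots,e_{\omega_m}^\top$, and set
\[
\bH_s=\bS\bH\bS^\top,\qquad \cond(\bH_s)=\frac{\lambda_{\max}(\bH_s)}{\lambda_{\min}(\bH_s)}.
\]
Distinctness of the indices is implicit in \cite{JLNS}, where the selected set has cardinality $m$ and the proof relies on this. With repetitions allowed the theorem is false; see Appendix~\ref{app:distinct}.

\subsection{Conditioning of the Hessian}

The statement involves three scale-invariant parameters from \cite{JLNS}.

\begin{definition}
The diagonal variation parameters $\ell,L$ and the coherence $\mu$ of $\bH$ are
\[
\ell=\frac{N}{\Tr\bH}\min_i\bH_{i,i},\qquad
L=\frac{N}{\Tr\bH}\max_i\bH_{i,i},\qquad
\mu=\frac{N}{\|\bH\|_F}\max_{i\ne j}|\bH_{i,j}|.
\]
\end{definition}

\begin{theorem}[{\cite[Theorem~2]{JLNS}}]\label{thm:main}
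Let $m$ be a positive integer with
\begin{equation}\label{eq:m}
m\le\min\left\{\frac{\ell}{146e^{1/4}}\left(\frac{\Tr\bH}{\|\bH\|_2}-1\right),\quad
\frac{\ell^2}{149e^{1/2}\mu^2\log r}\,\frac{(\Tr\bH)^2}{\|\bH\|_F^2}\right\},
\end{equation}
and define the distortion
\begin{equation}\label{eq:tau}
\tau(m)=e^{1/4}\left(2m\,\frac{\|\bH\|_2}{\Tr\bH}+12\mu\sqrt{m\log r}\,\frac{\|\bH\|_F}{\Tr\bH}\right).
\end{equation}
Then $\tau(m)<\ell$, and
\begin{equation}\label{eq:main}
\mathbb{P}\left(\cond(\bH_s)\le\frac{L+\tau(m)}{\ell-\tau(m)}\right)\ge1-\frac1r .
\end{equation}
\end{theorem}

If $\mu=0$, the second bound in \eqref{eq:m} is read as $+\infty$.

\subsection{Proof ingredients}

The first lemma concerns column sampling in which the matrix being sampled may change in response to the earlier draws.

\begin{lemma}[Sequential sampling bound]\label{lem:seq}
Let $m\le N/25$ and $\delta=\frac{5m}{4N}$. For $k=1,\dots,m$, let $\bB_k\in\R^{d\times N}$ be a function of $\omega_1,\dots,\omega_{k-1}$ whose columns have squared norm at most a constant $R$. Let $\bX\in\R^{d\times m}$ have columns $x_k=\bB_ke_{\omega_k}$. Then, for every $t>0$, with probability at least $1-(m+1)e^{-t}$,
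\begin{equation}\label{eq:seq}
\|\bX\|_2^2\le\delta\max_k\|\bB_k\|_2^2+4Rt .
\end{equation}
\end{lemma}

Applying it twice gives a bound for principal submatrices.

\begin{lemma}[Off-diagonal bound]\label{lem:off}
Let $m\le N/25$, and let $\bM\in\R^{N\times N}$ be symmetric, with zero diagonal and with $|\bM_{i,j}|\le\nu$ for all $i,j$. Then, for every $t>0$, with probability at least $1-2(m+1)e^{-t}$,
\[
\|\bS\bM\bS^\top\|_2\le\frac{5m}{2N}\|\bM\|_2+6\nu\sqrt{mt}.
\]
\end{lemma}

The theorem follows by regarding $\bH_s$ as a perturbation of its diagonal, as is done in \cite{JLNS}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Inserting the two bounds of \eqref{eq:m} into the respective terms of \eqref{eq:tau} gives
\[
\tau(m)\le\Bigl(\frac1{73}+\frac{12}{\sqrt{149}}\Bigr)\ell<\ell .
\]
Since $\ell\le1$ and $\Tr\bH\le r\|\bH\|_2$, the first bound of \eqref{eq:m} also gives $146m\le r\le N$.

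Let $\bD=\diag(\bH)$ and $\bM=\bH-\bD$. Both $\bH$ and $\bD$ lie between $0$ and $\|\bH\|_2\bI$ in the semidefinite order, so $\|\bM\|_2\le\|\bH\|_2$. Apply Lemma~\ref{lem:off} with $\nu=\mu\|\bH\|_F/N$ and $t=2\log r$. Outside an event of probability at most $2(m+1)/r^2\le1/r$,
\begin{equation}\label{eq:event}
\|\bS\bM\bS^\top\|_2\le\frac1N\left(\frac52\,m\|\bH\|_2+6\sqrt2\,\mu\sqrt{m\log r}\,\|\bH\|_F\right)\le\frac{\Tr\bH}{N}\,\tau(m),
\end{equation}
where the last step uses $e^{1/4}\ge5/4$.

The indices are distinct, so $\bS\bD\bS^\top$ is diagonal, with diagonal entries between $\ell\Tr\bH/N$ and $L\Tr\bH/N$. As $\bH_s=\bS\bD\bS^\top+\bS\bM\bS^\top$, inequality \eqref{eq:event} implies
\[
\frac{\Tr\bH}{N}\bigl(\ell-\tau(m)\bigr)\bI\ \preceq\ \bH_s\ \preceq\ \frac{\Tr\bH}{N}\bigl(L+\tau(m)\bigr)\bI ,
\]
and \eqref{eq:main} follows.
\end{proof}

\begin{remark}
The first inequality in \eqref{eq:event} shows slightly more. The coefficients $2e^{1/4}\approx2.57$ and $12e^{1/4}\approx15.41$ in $\tau(m)$ may be lowered to $5/2$ and $6\sqrt2\approx8.49$.
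\end{remark}

\section{Details of the proofs}\label{sec:proofs}

\subsection{Sequential sampling bound, Lemma~\ref{lem:seq}}

We bound the effect of one new column on a trace exponential, and then average over the draws one at a time.

\begin{proof}[Proof of Lemma~\ref{lem:seq}]
The case $R=0$ is trivial. By rescaling the matrices $\bB_k$, we may assume that $R=1/4$.

\begin{enumerate}
\item \emph{One column.} We claim that for every symmetric $\bA$ and every vector $x$ with $\|x\|_2^2\le1/4$,
\begin{equation}\label{eq:rankone}
\Tr e^{\bA+xx^\top}-\Tr e^{\bA}\le\tfrac65\,x^\top e^{\bA}x .
\end{equation}
Put $\bC=\bA+sxx^\top$ and $g(s)=x^\top e^{\bC}x$. For $0\le u\le1$, H\"older's inequality in an eigenbasis of $\bC$ gives $x^\top e^{u\bC}x\le\|x\|_2^{2(1-u)}g(s)^u$. Duhamel's formula $\frac{d}{ds}e^{\bC}=\int_0^1e^{u\bC}xx^\top e^{(1-u)\bC}\,du$ then yields
\[
\frac{d}{ds}\Tr e^{\bC}=g(s),\qquad
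g'(s)=\int_0^1\bigl(x^\top e^{u\bC}x\bigr)\bigl(x^\top e^{(1-u)\bC}x\bigr)\,du\le\|x\|_2^2\,g(s).
\]
Hence $g(s)\le e^{s/4}g(0)$ for $s\ge0$. The left side of \eqref{eq:rankone} equals $\int_0^1g(s)\,ds$, which is at most $4(e^{1/4}-1)g(0)\le\frac65g(0)$.

\item \emph{All columns.} For $k=0,\dots,m$, define
\[
\bG_k=\exp\Bigl(\sum_{j\le k}x_jx_j^\top\Bigr)-\bI\succeq0,\qquad W_k=\Tr\bG_k+m+1-k .
\]
Then $W_0=m+1$ and $W_m\ge\|\bG_m\|_2+1=\exp(\|\bX\|_2^2)$. By \eqref{eq:rankone},
\[
W_k-W_{k-1}\le\tfrac65\bigl(x_k^\top\bG_{k-1}x_k+\|x_k\|_2^2\bigr)-1\le\tfrac65\,x_k^\top\bG_{k-1}x_k .
\]
Let $\E_{k-1}$ denote expectation conditional on $\omega_1,\dots,\omega_{k-1}$. Under this conditioning, $\bB_k$ and $\bG_{k-1}$ are fixed, and $\omega_k$ takes each value with probability at most $\frac1{N-m}\le\frac{25}{24N}$. Since $\bG_{k-1}\succeq0$,
\[
\E_{k-1}W_k-W_{k-1}
\le\frac{5}{4N}\sum_{i=1}^N(\bB_ke_i)^\top\bG_{k-1}(\bB_ke_i)
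=\frac{5}{4N}\Tr\bigl(\bG_{k-1}\bB_k\bB_k^\top\bigr)
\le\kappa_kW_{k-1},
\]
where $\kappa_k=\frac{5}{4N}\|\bB_k\|_2^2$. Thus $\E_{k-1}W_k\le e^{\kappa_k}W_{k-1}$.

The numbers $\kappa_1,\dots,\kappa_k$ are also fixed under the conditioning. So the expectation of $W_ke^{-(\kappa_1+\dots+\kappa_k)}$ is nonincreasing in $k$, and
\[
\E\exp\Bigl(\|\bX\|_2^2-\sum_{k=1}^m\kappa_k\Bigr)\le W_0=m+1 .
\]
By Markov's inequality, $\|\bX\|_2^2\le\sum_k\kappa_k+t$ with probability at least $1-(m+1)e^{-t}$. This gives \eqref{eq:seq}, because $\sum_k\kappa_k\le\delta\max_k\|\bB_k\|_2^2$ and $4R=1$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Off-diagonal bound, Lemma~\ref{lem:off}}

This is the step at which the triangular splitting replaces decoupling.

\begin{proof}[Proof of Lemma~\ref{lem:off}]
Write $\bS\bM\bS^\top=\bU+\bU^\top$, where $\bU_{j,k}=\bM_{\omega_j,\omega_k}$ for $j<k$ and $\bU_{j,k}=0$ otherwise.

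Let $\bB_k\in\R^{m\times N}$ be the matrix $\bS\bM$ with rows $k,\dots,m$ set to zero. It depends only on $\omega_1,\dots,\omega_{k-1}$, its columns have squared norm at most $m\nu^2$, and $\|\bB_k\|_2\le\|\bS\bM\|_2$. Moreover, $\bB_ke_{\omega_k}$ is the $k$-th column of $\bU$. Lemma~\ref{lem:seq} therefore gives
\begin{equation}\label{eq:U}
\|\bU\|_2^2\le\delta\|\bS\bM\|_2^2+4m\nu^2t .
\end{equation}
Next apply Lemma~\ref{lem:seq} to the constant sequence $\bM,\dots,\bM$, with $R=N\nu^2$. Now $\bX=(\bS\bM)^\top$, so
\begin{equation}\label{eq:SM}
\|\bS\bM\|_2^2\le\delta\|\bM\|_2^2+4N\nu^2t .
\end{equation}
Each of \eqref{eq:U} and \eqref{eq:SM} fails with probability at most $(m+1)e^{-t}$. When both hold, the identity $4N\delta=5m$ gives $\|\bU\|_2^2\le\delta^2\|\bM\|_2^2+9m\nu^2t$, and hence
\[
\|\bS\bM\bS^\top\|_2\le2\|\bU\|_2\le2\delta\|\bM\|_2+6\nu\sqrt{mt}. \qedhere
\]
\end{proof}

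\section{Conclusions}

The conditioning theorem of \cite{JLNS} follows from a triangular splitting and a single estimate for sequentially sampled columns. The proof also shows what each hypothesis is for. Lemma~\ref{lem:off} holds for every symmetric matrix with zero diagonal and at every confidence level. Positive semidefiniteness and the rank enter only afterwards, to compare $\|\bM\|_2$ with $\|\bH\|_2$, to bound $m$ in terms of $r$, and to set the confidence level.

\appendix
\section{Distinctness of the sampled indices}\label{app:distinct}

Suppose that $\omega_1,\dots,\omega_m$ were drawn independently. A repeated index gives $\bH_s$ two equal rows, so that $\cond(\bH_s)=\infty$. This can happen with probability greater than $1/r$ even under \eqref{eq:m}.

Take $N=1200$ and $\bH=\bI+\frac1N\mathbf{1}\mathbf{1}^\top$, where $\mathbf{1}$ is the all-ones vector. Then $r=N$, $\Tr\bH=N+1$, $\|\bH\|_2=2$, $\ell=L=1$ and $\mu\|\bH\|_F=1$. The two bounds in \eqref{eq:m} are
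\[
\frac{N-1}{292e^{1/4}}>3\qquad\text{and}\qquad\frac{(N+1)^2}{149e^{1/2}\log N}>3,
\]
so $m=3$ is admissible. However, three independent draws contain a repetition with probability $3/N-2/N^2>1/r$.

For independent draws, \eqref{eq:main} does hold conditionally on the indices being distinct, since their conditional law is that of sampling without replacement.

\end{document}
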